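\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tint}{\tau_{\mathrm{int}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\curl}{curl}
\title{\bfseries Reversal-free discrete event chain without critical slowing down in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An event chain for discrete variables must reverse its direction whenever the handoffs between sites fail to balance the finite moves. For the square-lattice discrete Gaussian model the known local rule leaves such an imbalance, and the reversals are expected to restore diffusive relaxation at large sizes. We prove that the imbalance can be removed exactly at sufficiently weak coupling, with a threshold independent of the system size. The resulting chain raises one height at a time, hands the activity only to nearest neighbors, and never reverses. The dependence of its rates on distant heights decays as a power that can be made arbitrarily large. On an $L\times L$ torus, every observable whose kurtosis grows at most polynomially in $L$ has an integrated autocorrelation time of $O(\log^2L)$ event sweeps. This includes the longest-wavelength structure factor, for which every reversible unit-step sampler needs at least of order $L^2$ sweeps. The construction rests on an equilibrium theorem: the integer heights are an independent random rounding of a quasi-local image of a real field with a uniformly convex, shift-invariant energy.
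\end{abstract}

\section{Introduction}
Local Monte Carlo updates relax a rough interface slowly. In the discrete Gaussian (DG) model, a height fluctuation of wavelength $L$ is expected to survive for about $L^2$ sweeps of a reversible local dynamics \cite{chui}. This scaling has been proved for a hierarchical version of the model \cite{bb}. Cluster updates perform much better in simulations \cite{evertz}. Multigrid updates, which shift whole blocks, are hindered by any potential that favors integer heights \cite{grabenstein}.

Event-chain Monte Carlo keeps the updates local and gives up detailed balance \cite{bernard,michel}. One active variable moves in a fixed direction, and the interactions decide which variable moves next. For continuous variables, simulations show very fast relaxation of spin waves \cite{lei}. The closest rigorous result is due to Eberle and L\"orler \cite{el}. For a real Gaussian field on a ring of $L$ sites, with a refresh of the active site, they bound the relaxation time between orders $L^{1/2}$ and $L$ sweeps.

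Suwa recently extended the method to discrete variables \cite{suwa}. The handoffs follow a prescribed bond current, and whatever rate imbalance remains, the \emph{residual}, is absorbed by reversals of direction. For the one-dimensional DG model the residual vanishes, and the measured size exponent falls from two to one half. On the square lattice, Appendix B of Ref.~\cite{suwa} shows that no nontrivial current depending only on the height difference across the bond removes the residual. The autocorrelation time there is nearly independent of size at first, but it is expected to cross over to $L^2$, and this crossover is seen at coupling $K=0.3$. This leaves open whether a discrete event chain can lower the asymptotic exponent beyond one dimension.

Here we show that it can. At every sufficiently small fixed $K$ we construct rates for the square-lattice DG model whose residual vanishes in every configuration. We then prove that the autocorrelation time is $O(\log^2L)$ sweeps, so the size exponent falls from at least two to zero. We know of no earlier proof of an exponent below two for a sampler of this model.

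The obstacle is that integer heights have no infinitesimal shift symmetry. We recover one exactly, by a change of variables that removes the periodic part of the energy one length scale at a time. Each step uses a spin wave of bounded energy, an idea from McBryan and Spencer \cite{ms} and Fr\"ohlich and Spencer \cite{fs}. The maps follow Moser's method for transporting densities \cite{moser}, which also underlies trivializing maps in lattice field theory \cite{luscher}. The separation of periodic from shift-invariant terms is familiar from the renormalization group for this model \cite{bpr}. Our iteration integrates out no variables and needs no cluster expansion. The relaxation proof starts from a Poisson equation and Bochner's identity, as in the theory of hypocoercivity \cite{clw,el}. It adds an estimate that reduces the cost of averaging over the active site from a power of $L$ to a power of $\log L$.

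Section~\ref{sec:chain} defines the chain and states the result. Section~\ref{sec:convex} introduces the convex field, Sec.~\ref{sec:rates} constructs the rates, and Sec.~\ref{sec:relax} bounds the autocorrelation time. The appendices prove global balance, construct the change of variables, verify the locality of the rates, and treat the structure factor.

\section{An event chain with zero residual}\label{sec:chain}
\subsection{Lifted state and the two events}
Let $\Lambda=(\Z/L\Z)^2$, where $L\ge2^{12}$ is a power of two, and let $N=L^2$. Distances $d(x,y)$ are in the maximum norm. Each bond $e=(e_-,e_+)$ points in a positive coordinate direction. For $\chi\in\R^\Lambda$ put
\[
 \nabla_e\chi=\chi_{e_+}-\chi_{e_-},\qquad \bar\chi_e=\tfrac12(\chi_{e_+}+\chi_{e_-}).
\]
Products of vectors are taken componentwise, so $\nabla(\chi\chi')=\bar\chi\nabla\chi'+\bar\chi'\nabla\chi$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean product and norm of site or bond vectors, and $\|\cdot\|_2$, $\|\cdot\|_4$ for the $L^2$ and $L^4$ norms of random variables. The constant vector is $\one$, and $\one_i$ is the indicator of site $i$. Let $G$ be the inverse of $\nabla^*\nabla$ on mean-zero vectors, with $G\one=0$. Its diagonal entry satisfies $G_0\le C\log L$.

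The target distribution is
\begin{equation}
 \pi(h)\propto\exp\big(-K\|\nabla h\|^2\big),\qquad h\in\Z^\Lambda/\Z\one .
\end{equation}
The lifted state is $(h,i)$, where $i$ is the active site. Given move rates $r_i(h)>0$ and nearest-neighbor currents $a_{ij}(h)=-a_{ji}(h)$, two kinds of event compete.
\begin{enumerate}
\item A \emph{move} raises $h_i$ by one, at rate $r_i(h)$.
\item A \emph{handoff} passes the activity to a neighbor $j$, at rate $1+[-a_{ij}(h)]_+$, where $[u]_+=\max(0,u)$.
\end{enumerate}
These are the moves and handoffs of the positive sector in Ref.~\cite{suwa}, with a symmetric handoff of rate one added. The residual is
\begin{equation}
 c_i=r_i-r_i^--\sum_{j\sim i}a_{ij},\qquad
 r_i^-(h)=\frac{\pi(h-\one_i)}{\pi(h)}\,r_i(h-\one_i). \label{eq:residual}
\end{equation}
If it vanishes and the rates have finite means, the law $\mu(h,i)=\pi(h)/N$ is stationary without any reversals (Appendix~\ref{app:balance}).

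\subsection{Main result}
For an observable $f(h)$ of mean zero, let
\begin{equation}
 T_s(f)=\int_0^\infty e^{-st}\,\E\big[f(h(0))f(h(t))\big]\,dt,\qquad s>0,
\end{equation}
in the stationary chain. The integrated autocorrelation time $\tint(f)$ is $\limsup_{s\downarrow0}T_s(f)/\|f\|_2^2$, expressed in event sweeps of $N$ events. Other observables are centered first. The benchmark observable of Ref.~\cite{suwa} is the structure factor
\[
 S_1=\frac1{2N}\sum_{\nu=1,2}\Big|\sum_xh_xe^{2\pi\mathrm ix_\nu/L}\Big|^2 .
\]

\begin{theorem}\label{thm:main}
Fix $p,q\ge1$. There is $K_0=K_0(q)>0$ such that, for $0<K\le K_0$ and every $L$ as above, there are move rates and bond currents with the following properties. The constants $c,C>0$ depend only on $K,p,q$.
\begin{enumerate}
\item[(a)] The residual $c_i(h)$ vanishes for every $i$ and $h$.
\item[(b)] The rates satisfy $\|r_i\|_2,\|a_{ij}\|_2\le C$. For every $R\ge1$, each of $r_i$ and $a_{ij}$ is within $CR^{-q}$ in $L^2(\pi)$ of a function of the height differences within distance $R$ of $i$.
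\item[(c)] For every $f\in L^4(\pi)$ of mean zero and every $s>0$,
\begin{equation}
 T_s(f)\le CN|f|_*^2,\qquad |f|_*^2:=(\log L)^2\|f\|_2^2+L^{-p}\|f\|_4^2 . \label{eq:main}
\end{equation}
\item[(d)] For all large $L$, $\tint(S_1)\le C(\log L)^2$. In contrast, every $\pi$-reversible kernel that changes at most one height by $\pm1$ per event, applied at Poisson times, has $\tint(S_1)\ge cL^2$.
\end{enumerate}
\end{theorem}

By (b), the mean number of events per unit time lies between $4$ and $C$. Since $p$ is arbitrary, (c) gives $\tint(f)=O(\log^2L)$ whenever $\|f\|_4/\|f\|_2$ grows at most polynomially in $L$. The bound also controls finite runs: the average of $f$ over a stationary run of duration $t$ has variance at most $5T_{1/t}(f)/t$ (Appendix~\ref{app:balance}). Thus $O(\log^2L)$ sweeps estimate the probability of any given event to fixed accuracy.

Constants below never depend on $L$. In Sec.~\ref{sec:convex} and Appendix~\ref{app:convex} they do not depend on $K$ either.

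\section{A convex field behind the integer heights}\label{sec:convex}
\subsection{Gaussian smoothing}
We begin with a finite-range version of a standard Gaussian splitting \cite{peikert,bpr}. Put $A=2K\nabla^*\nabla$ and $\lambda=32K$, so that $0\le A\le\lambda/2$. Let
\begin{equation}
 \phi=h+\zeta,\qquad m=(1-A/\lambda)\phi, \label{eq:smooth}
\end{equation}
where $h$ has law $\pi$ and $\zeta$ is an independent centered Gaussian vector with covariance $(\lambda-A)^{-1}$. All fields are taken modulo a common integer shift. Explicitly, $m_x=\frac34\phi_x+\frac1{16}\sum_{y\sim x}\phi_y$. Completing the square gives
\[
 \ip{h}{Ah}+\ip{\phi-h}{(\lambda-A)(\phi-h)}=\lambda\|h-m\|^2+\ip{\phi}{A'\phi},
 \qquad A'=A-A^2/\lambda ,
\]
where $K\nabla^*\nabla\le A'\le2K\nabla^*\nabla$. Given $\phi$, the heights are therefore independent, with laws
\begin{equation}
 p_x(n)\propto e^{-\lambda(n-m_x)^2/2},\qquad n\in\Z. \label{eq:round}
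\end{equation}
By Poisson summation, $\phi$ has density proportional to $e^{-H}$, where
\begin{equation}
 H(\phi)=\tfrac12\ip{\phi}{A'\phi}-\sum_x\log\theta(m_x),\qquad
 \theta(t)=1+2\sum_{k\ge1}e^{-2\pi^2k^2/\lambda}\cos2\pi kt . \label{eq:H}
\end{equation}

\subsection{Removing the periodic potential}
The periodic terms in Eq.~\eqref{eq:H} are small, but they break the continuous shift symmetry and spoil convexity at long wavelengths. The next theorem removes them.

Let $n$ be the largest integer with $2^{12n}\le L$. Put $\ell_k=2^{12k}$ for $k<n$ and $\ell_n=L$. With $P=q+5$, define
\[
 \Lambda_k=(\ell_k\Z/L\Z)^2,\qquad \kappa_k=e^{-1/(2K)}\ell_k^{-P}.
\]
A \emph{term} at $z$ of radius $R$, width $\omega$, and size $\kappa$ is a function of the field within distance $R$ of $z$ with three properties. It is invariant under $\phi\mapsto\phi+\one$, it is real for real $\phi$, and it is holomorphic with modulus at most $\kappa$ for $\max_x|\operatorname{Im}\phi_x|<\omega$. A term is \emph{neutral} if it is invariant under $\phi\mapsto\phi+t\one$ for all real $t$.

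\begin{theorem}\label{thm:convex}
For $K\le K_0(q)$ there is a smooth diffeomorphism $\Theta$ of $\R^\Lambda$, commuting with integer shifts, such that $\psi=\Theta^{-1}(\phi)$ has density proportional to $e^{-U}$, with
\begin{equation}
 U(\psi)=\tfrac12\ip{\psi}{A'\psi}+\sum_{k=0}^n\sum_{z\in\Lambda_k}U_{k,z}(\psi). \label{eq:U}
\end{equation}
Here $U_{k,z}$ is a neutral term at $z$ of radius $\ell_k$, width $1/\ell_k$, and size $2\kappa_k$. At every real $\psi$,
\begin{equation}
 \tfrac12K\|\nabla\chi\|^2\le D^2U(\chi,\chi)\le3K\|\nabla\chi\|^2 . \label{eq:convex}
\end{equation}
The map $\Theta^{-1}$ applies at most $256$ maps of each level $k=0,\ldots,n$, in increasing order of level. A map of level $k$ and its inverse both have the form $\phi\mapsto\phi+X(\phi)$, where $X_x$ depends only on sites within distance $6\ell_k$ of $x$, and
\begin{equation}
 |X_x|+\ell_k^{-1}\sum_y|\partial_yX_x|\le CK^{-1/2}\kappa_k . \label{eq:maps}
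\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:convex}. To combine the bounds \eqref{eq:maps}, use the submultiplicative matrix norm $\|E\|_{\rm w}=\max_x\sum_y(1+d(x,y))^4|E_{xy}|$. A map of level $k$ has $\|DX\|_{\rm w}\le CK^{-1/2}\kappa_k\ell_k^5$. The sum of these bounds tends to zero with $K$. After decreasing $K_0$, we have everywhere
\begin{equation}
 \max_x|\phi_x-\psi_x|\le1,\qquad
 \|D\Theta-I\|_{\rm w}\le\tfrac12,\qquad \|D\Theta^{-1}-I\|_{\rm w}\le\tfrac12 . \label{eq:jac}
\end{equation}
A matrix of bounded weighted norm has entries $O((1+d)^{-4})$, so its Euclidean operator norm is also bounded.

\section{Move rates and bond currents}\label{sec:rates}
The uniform drift $\psi\mapsto\psi+t\one$ preserves the law of $\psi$. We convert this drift into a flux of unit steps of $h$. The continuous fields serve only to define and analyze the rates, and they are not part of the state of the chain. From here on $\E$ refers to the joint law of $(h,\phi)$.

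\subsection{Rates from the conditional distribution}
Define
\begin{equation}
 y_x=\lambda\big(h_x-\E[h_x|\phi]\big),\qquad
 \rho_x=\frac{\lambda}{p_x(h_x)}\sum_{n>h_x}\big(n-\E[h_x|\phi]\big)p_x(n)>0 .
\end{equation}
The variable $y_x$ is the derivative of $\log p_x(h_x)$ with respect to $m_x$. The variable $\rho_x$ is the partial-sum rate of Ref.~\cite{suwa}, applied to the law \eqref{eq:round}. Let $\Delta_xF(h)=F(h+\one_x)-F(h)$, and let $\E_x$ and $\Var_x$ average over $h_x$ at fixed $\phi$ and fixed other heights. For bounded $F$,
\begin{equation}
 \E_x[y_xF]=\E_x[\rho_x\Delta_xF],\qquad
 \Var_xF\le\lambda^{-1}\E_x[\rho_x(\Delta_xF)^2]. \label{eq:stein}
\end{equation}
The identity is summation by parts. The inequality is a classical variance bound \cite{cp}. To prove it, expand $F$ in the indicators of $\{h_x>n\}$. Their covariance matrix has nonnegative entries, so it is bounded by the diagonal matrix of its row sums. The $n$th row sum is $p_x(n)\rho_x/\lambda$ evaluated at $h_x=n$.

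For sites $x,i$, fix a shortest lattice path from $x$ to $i$, and let $\gamma_{xi}$ be its signed bond indicator. Thus $\ip{\gamma_{xi}}{\nabla\chi}=\chi_i-\chi_x$. Put
\[
 M_{xi}=\frac{\partial m_x}{\partial\psi_i},\qquad v=M\one,\qquad
 \Gamma_{xe}=\sum_iM_{xi}\gamma_{xi}(e).
\]
The matrix $1-A/\lambda$ is stochastic and has range one. Equation~\eqref{eq:jac} therefore gives
\begin{equation}
 M\chi=v\chi+\Gamma\nabla\chi,\qquad \tfrac12\le v_x\le\tfrac32,\qquad
 |\Gamma_{xe}|\le C(1+d(x,e))^{-4}. \label{eq:M}
\end{equation}
Next define the bond field
\begin{equation}
 J=J^0-\E J^0,\qquad
 J^0=2K\nabla(1-A/\lambda)\psi+\sum_{k,z}\sum_x\partial_xU_{k,z}(\psi)\,\gamma_{zx}. \label{eq:J}
\end{equation}
Neutrality gives $\sum_x\partial_xU_{k,z}=0$, and hence $\nabla^*J^0=\partial U$, the gradient of $U$ with respect to $\psi$. Since $\E\,\partial U=0$, also $\nabla^*J=\partial U$.

With $\alpha=\Gamma^{\mathsf T}y-J$, the rates of the chain are
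\begin{equation}
 r_i(h)=\E[v_i\rho_i\,|\,h],\qquad a_e(h):=a_{e_+e_-}(h)=\E[\alpha_e\,|\,h]. \label{eq:rates}
\end{equation}
In this orientation, $\sum_{j\sim i}a_{ij}=(\nabla^*a)_i$.

\subsection{Size of the rates}
We use two standard facts \cite[Chaps.~4 and 5]{bgl}. If a density $e^{-V}$ on a Euclidean space has $D^2V\ge\sigma I$, then it satisfies the Poincar\'e inequality with constant $1/\sigma$. Moreover, a $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-\sigma t^2/2}$.

By Eq.~\eqref{eq:convex}, these facts apply to the mean-zero part of $\psi$ with the norm $\|\nabla\cdot\|$. Appendix~\ref{app:local} shows that $J$ is $C$-Lipschitz for this norm. For every fixed bond vector $b$ we obtain
\begin{equation}
 \mathbb P\big(|\ip{b}{J}|>t\big)\le2e^{-ct^2/\|b\|^2}. \label{eq:conc}
\end{equation}

The mean $\E[h_x|\phi]$ increases with $m_x$ and equals it at integers, so it is within one of $m_x$. For $n>h_x\ge m_x$ we have $p_x(n)/p_x(h_x)\le e^{-\lambda(n-h_x)^2/2}$. For $h_x<m_x$, the sum defining $\rho_x$ equals minus the sum over $n\le h_x$, and the same bound holds there. Hence
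\[
 |y_x|+\rho_x\le C(1+|h_x-m_x|).
\]
By Eqs.~\eqref{eq:round}, \eqref{eq:M}, and \eqref{eq:conc}, each of $y_x,\rho_x,\alpha_e$ is a variable $Y$ with $\E e^{cY^2}\le C$. Jensen's inequality extends this to $r_i$ and $a_e$, which proves the first statement of Theorem~\ref{thm:main}(b). Appendix~\ref{app:local} proves the second.

\subsection{Vanishing of the residual}
For bounded $F(h)$, write $\widetilde F(\psi)=\E[F|\psi]$. Differentiating the product law \eqref{eq:round} gives
\begin{equation}
 \ip{\chi}{\partial\widetilde F}=\E\big[\ip{M\chi}{y}F\,\big|\,\psi\big]. \label{eq:score}
\end{equation}
For fixed $\chi$, integration by parts in $\psi$ now gives $\E[\ip{M\chi}{y}F]=\E[\ip{\chi}{\partial U}F]=\E[\ip{J}{\nabla\chi}F]$. Using Eqs.~\eqref{eq:residual}, \eqref{eq:stein}, and \eqref{eq:M} in turn,
\begin{align*}
 \E\big[\ip{\chi}{r-r^-}F\big]&=-\sum_i\chi_i\,\E[r_i\Delta_iF]=-\E\big[\ip{v\chi}{y}F\big]\\
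 &=\E\big[\ip{\Gamma\nabla\chi-M\chi}{y}F\big]
 =\E\big[\ip{\alpha}{\nabla\chi}F\big]=\E\big[\ip{\chi}{\nabla^*a}F\big].
\end{align*}
Taking $\chi=\one_i$ and $F$ the indicator of one configuration proves Theorem~\ref{thm:main}(a).

\section{Relaxation of the event chain}\label{sec:relax}
We now prove Theorem~\ref{thm:main}(c). Since $T_s$ is continuous on $L^2(\pi)$, we may take $f$ bounded. Let $Q$ be the generator of the chain and let $F=(s-Q)^{-1}f$. We regard $F$ as the random site vector $F_i=F(h,i)$, with spatial mean $F^\circ$. Appendix~\ref{app:balance} gives
\begin{equation}
 T_s(f)=\E[fF^\circ],\qquad \|QF\|_{L^2(\mu)}\le2\|f\|_2, \label{eq:res}
\end{equation}
and
\begin{equation}
 \mathcal E:=\sum_i\E\big[r_i(\Delta_iF_i)^2\big]+\E\|\nabla F\|^2\le2NT_s(f). \label{eq:energy}
\end{equation}
We write $\approx$ for equality up to an error of at most $C|f|_*\sqrt{\mathcal E}$. The aim is to find a site vector $\xi(h)$ with
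\begin{equation}
 \E\|\xi\|^2\le CN\|f\|_2^2,\qquad \E\ip{\xi}{QF}\approx\E[fF^\circ]. \label{eq:aim}
\end{equation}
Equations~\eqref{eq:res}--\eqref{eq:aim} give $T_s\le CN\|f\|_2^2+C|f|_*\sqrt{NT_s}$, which implies Eq.~\eqref{eq:main}.

\subsection{A test vector from the Poisson equation}
For a vector field $X(\psi)$ put $\delta(X)=\ip{\partial U}{X}-\tr DX$. This operator is the adjoint of $\partial$. Two integrations by parts give
\begin{equation}
 \E\,\delta(X)^2=\E\tr\big((DX)^2\big)+\E\,D^2U(X,X). \label{eq:bochner}
\end{equation}
Since $D^2U$ is bounded, the identity extends from compactly supported fields to all $X$ with $X,DX\in L^2$.

The operator $-\delta\partial$ generates the Langevin semigroup $\mathsf P_t$ on $\R^\Lambda/\Z\one$, and smooth compactly supported functions form a core \cite[Chap.~3]{bgl}. The law of $\psi$ is the product of the law of its mean-zero part and the uniform law on a circle of length $L$. By Eq.~\eqref{eq:convex}, the spectral gap is at least $cL^{-2}$. Define
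\[
 \Xi=\partial\int_0^\infty\mathsf P_t\widetilde f\,dt,\qquad \xi=\E[\Xi\,|\,h],
\]
so that $\delta(\Xi)=\widetilde f$. We claim that
\begin{equation}
 N^{-1}\E\|\Xi\|^2+\E\|D\Xi\|_{\rm HS}^2+\E\|\nabla\Xi\|^2+\E\|\Xi-\xi\|^2\le C\|f\|_2^2, \label{eq:Xi}
\end{equation}
where HS denotes the Hilbert--Schmidt norm. The gap bounds the first term, which also gives the first part of Eq.~\eqref{eq:aim}. The matrix $D\Xi$ is symmetric, so Eqs.~\eqref{eq:convex} and \eqref{eq:bochner} bound the next two terms. Given $h$, the field $\phi$ is Gaussian with covariance at most $2/\lambda$. The Gaussian Poincar\'e inequality and Eq.~\eqref{eq:jac} bound the last term by $C\E\|D\Xi\|_{\rm HS}^2$.

We also need a crude fourth moment. Interpolation between $L^2$ and $L^\infty$ gives $\|\mathsf P_t\widetilde f\|_4\le2e^{-ct/L^2}\|f\|_4$. For convex $U$ one has $\|\partial\mathsf P_tg\|^2\le\mathsf P_t(g^2)/(2t)$ pointwise \cite[Sec.~4.7]{bgl}. Applying this at time $t/2$ to $g=\mathsf P_{t/2}\widetilde f$ and integrating over $t$ gives
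\begin{equation}
 \big(\E\|\Xi\|^4\big)^{1/4}\le CL\|f\|_4 . \label{eq:four}
\end{equation}

Let $\Pi=\nabla G\nabla^*$ be the orthogonal projection onto gradients. The Hodge decomposition on the torus reads
\begin{equation}
 J-\Pi J=J^{\rm av}+\curl^*\beta,\qquad \beta=G\curl J. \label{eq:hodge}
\end{equation}
Here $\curl$ sums a bond field around each plaquette, $G$ acts on the dual torus, and $J^{\rm av}_e$ is the average of $J$ over the bonds parallel to $e$. Each component of $\beta$ has the form $\ip{b}{J}$ with $\|b\|^2=G_0$. Each $LJ_e^{\rm av}$ has this form with $\|b\|=1$.

Let $\Omega$ be one plus the largest absolute value of any component of $y,\rho,\alpha,a,\beta$, or $LJ^{\rm av}$. The tail bounds of Sec.~\ref{sec:rates} give $\mathbb P(\Omega>t)\le CNe^{-ct^2/\log L}$. For a suitable constant $C_1$, therefore,
\[
 \E\big[\Omega^4;\ \Omega>C_1\log L\big]\le CL^{-2p-4}.
\]
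Use Eq.~\eqref{eq:Xi} on the event $\Omega\le C_1\log L$. On its complement use the Cauchy--Schwarz inequality and Eq.~\eqref{eq:four}. The result is
\begin{equation}
 \E\big[\Omega^2\big(\|\nabla\Xi\|^2+\|\Xi-\xi\|^2\big)\big]\le C|f|_*^2 . \label{eq:weighted}
\end{equation}
The same bound holds for $\E[\Omega^2\|\nabla\xi\|^2]$, because $\nabla$ is a bounded operator.

\subsection{From unit steps to the convex field}
Collecting the two handoffs across each bond gives
\[
 \ip{\xi}{QF}=\sum_i\xi_ir_i\Delta_iF_i+\ip{a}{\bar\xi\nabla F}
 -\sum_e\big(1+\tfrac12|a_e|\big)\nabla_e\xi\,\nabla_eF .
\]
The last sum has expectation $\approx0$ by Eq.~\eqref{eq:weighted}. Since $\xi$ and $F$ depend only on $h$, we may replace $r$ by $v\rho$ and $a$ by $\alpha$ in the other two expectations. We then replace $\xi$ by $\Xi$. By the Cauchy--Schwarz inequality, the error is at most $C(\E[\Omega^2\|\Xi-\xi\|^2])^{1/2}\sqrt{\mathcal E}$. Equations~\eqref{eq:stein} and \eqref{eq:M} and the product rule now give
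\begin{align}
 \E\ip{\xi}{QF}&\approx\E\big[\ip{v\Xi F+\Gamma(\bar\Xi\nabla F)}{y}-\ip{J}{\bar\Xi\nabla F}\big]\notag\\
 &=\E\big[\ip{M(\Xi F)}{y}-\ip{J}{\bar\Xi\nabla F}\big]-\E\ip{\Gamma(\bar F\nabla\Xi)}{y}. \label{eq:split}
\end{align}

To bound the last term, write
\[
 \ip{\Gamma(\bar F\nabla\Xi)}{y}
 =\sum_{x,e}y_x\Gamma_{xe}\nabla_e\Xi\,(\bar F_e-F_x)+\sum_xy_xF_x(\Gamma\nabla\Xi)_x .
\]
For a fixed position of $e$ relative to $x$, at distance $d$, the vector $(\bar F_e-F_x)_{x\in\Lambda}$ has norm at most $C(1+d)\|\nabla F\|$. Since $(1+d)^{-3}$ is summable in two dimensions, the first sum is at most $C\Omega\|\nabla\Xi\|\|\nabla F\|$ in absolute value. By Eq.~\eqref{eq:stein}, the second sum has expectation $\sum_x\E[\rho_x\Delta_xF_x(\Gamma\nabla\Xi)_x]$. Its absolute value is at most $C(\E[\Omega\|\nabla\Xi\|^2])^{1/2}\sqrt{\mathcal E}$, because $\rho\le2v\rho$ and $\Gamma$ is bounded. Hence the last term of Eq.~\eqref{eq:split} is $\approx0$.

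By Eq.~\eqref{eq:score} and integration by parts,
\[
 \E\ip{M(\Xi F)}{y}=\sum_i\E\big[\Xi_i\,\partial_i\widetilde F_i\big]=\sum_i\E\big[\delta(\Xi_i\one_i)F_i\big].
\]
We have thus shown that
\begin{equation}
 \E\ip{\xi}{QF}\approx\E\,\mathcal R(F),\qquad
 \mathcal R(\chi):=\sum_i\chi_i\,\delta(\Xi_i\one_i)-\ip{J}{\bar\Xi\nabla\chi}. \label{eq:R}
\end{equation}
The coefficients of the linear functional $\mathcal R$ depend on $\psi$, and $\mathcal R(\one)=\widetilde f$.

\subsection{Averaging over the active site}
We next replace $F$ in Eq.~\eqref{eq:R} by its spatial mean. The Poincar\'e inequality for the torus would lose a factor $L$ here. The following lemma avoids that loss.

\begin{lemma}\label{lem:R}
There is a random variable $Z$ with $\E Z^2\le C|f|_*^2$ such that $|\mathcal R(\chi)|\le Z\|\nabla\chi\|$ simultaneously for all $\chi$ of spatial mean zero.
\end{lemma}

\begin{proof}
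For fixed $\chi$, define a deterministic linear map on site vectors by
\[
 B_\chi X=\chi X-G\nabla^*(\bar X\nabla\chi).
\]
Since $\nabla(\chi X)=\Pi\nabla(\chi X)$, the product rule gives $\nabla B_\chi X=\Pi(\bar\chi\nabla X)$. Using $\partial U=\nabla^*J$, we find
\begin{equation}
 \mathcal R(\chi)=\delta(B_\chi\Xi)-\ip{J-\Pi J}{\bar\Xi\nabla\chi}
 -\sum_e\nabla_e\chi\sum_x(G\nabla^*)_{xe}\,\partial_x\bar\Xi_e . \label{eq:three}
\end{equation}
We bound the three terms in reverse order.

By Fourier transformation, every column of $G\nabla^*$ has squared norm at most $G_0$. The third term is therefore at most $\sqrt{2G_0}\,\|D\Xi\|_{\rm HS}\|\nabla\chi\|$ in absolute value.

For the second term use Eq.~\eqref{eq:hodge}. Since $\curl\nabla\chi=0$, subtracting a constant from $\Xi$ on a plaquette does not change $\curl(\bar\Xi\nabla\chi)$ there. Subtracting the value at one corner shows that the absolute values of these curls sum to at most $C\|\nabla\Xi\|\|\nabla\chi\|$. The field $J^{\rm av}$ is orthogonal to gradients, so in its contribution we may subtract the spatial mean of $\Xi$. What remains of $\Xi$ has norm at most $CL\|\nabla\Xi\|$. Altogether, the second term is at most $C\Omega\|\nabla\Xi\|\|\nabla\chi\|$ in absolute value.

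For the first term, choose a basis $\{\chi^k\}$ of the mean-zero vectors that is orthonormal for the norm $\|\nabla\cdot\|$. Then $\sum_k\chi^k(\chi^k)^{\mathsf T}=G$ and $\sum_k\nabla\chi^k(\nabla\chi^k)^{\mathsf T}=\Pi\le I$. For every site vector $X$,
\begin{align*}
 \sum_k\|\nabla B_{\chi^k}X\|^2&\le\sum_k\|\bar\chi^k\nabla X\|^2\le G_0\|\nabla X\|^2,\\
 \sum_k\|B_{\chi^k}X\|^2&\le2G_0\|X\|^2+2\|G\nabla^*\operatorname{diag}(\bar X)\|_{\rm HS}^2\le6G_0\|X\|^2 .
\end{align*}
Apply the first bound to $\Xi$ and the second to each column of $D\Xi$. Equations~\eqref{eq:convex}, \eqref{eq:bochner}, and \eqref{eq:Xi} give
\[
 \sum_k\E\,\delta(B_{\chi^k}\Xi)^2\le6G_0\,\E\|D\Xi\|_{\rm HS}^2+3KG_0\,\E\|\nabla\Xi\|^2\le CG_0\|f\|_2^2 .
\]
By linearity in $\chi$, we have $\delta(B_\chi\Xi)^2\le\|\nabla\chi\|^2\sum_k\delta(B_{\chi^k}\Xi)^2$. Combining the three bounds with Eqs.~\eqref{eq:Xi} and \eqref{eq:weighted} proves the lemma.
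\end{proof}

Apply the lemma to $\chi=F-F^\circ\one$. Equation~\eqref{eq:R} becomes $\E\ip{\xi}{QF}\approx\E[\widetilde fF^\circ]$.

It remains to replace $\widetilde f$ by $f$. Given $\phi$, reveal the heights in a fixed order, and write $f-\widetilde f=\sum_xt_x$ for the resulting martingale differences. They are orthogonal, with $\sum_x\E t_x^2\le\|f\|_2^2$. Conditional independence of the heights gives $\E_xt_x=0$. Now
\[
 \E[(f-\widetilde f)F^\circ]=\sum_x\E[t_xF_x]-\E\ip{t}{F-F^\circ\one}.
\]
By the variance bound in Eq.~\eqref{eq:stein}, the first term is at most $C\|f\|_2\sqrt{\mathcal E}$ in absolute value. The second is at most $(\E\ip{t}{Gt})^{1/2}\sqrt{\mathcal E}$, and orthogonality gives $\E\ip{t}{Gt}\le G_0\|f\|_2^2$. This proves Eq.~\eqref{eq:aim}, and with it Theorem~\ref{thm:main}(c). Appendix~\ref{app:S} deduces part (d).

\section{Discussion and conclusions}
At weak coupling, discreteness does not force a square-lattice event chain to reverse or to relax diffusively. The obstruction of Ref.~\cite{suwa} is avoided by letting the rates depend weakly on distant heights. The moves remain unit steps at the active site, and the handoffs remain between nearest neighbors.

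Theorem~\ref{thm:convex} also has equilibrium content. By Eq.~\eqref{eq:convex} and the Brascamp--Lieb and Cram\'er--Rao inequalities, the variance of $\psi_x-\psi_y$ is of order $K^{-1}\log d(x,y)$ at large distances. The variance of $h_x-\psi_x$ is bounded. This recovers the logarithmic roughness proved by Fr\"ohlich and Spencer \cite{fs}, using only the argument of Appendix~\ref{app:convex}.

Some condition on the phase is necessary. If the residual vanishes, the flux $\sum_i\E[r_i;\sum_xh_x\equiv k\bmod N]$ is the same for every $k$, and so it equals the mean move rate. When $\|r_i\|_2\le C$, that rate is therefore at most $CN\min_k\pi(\sum_xh_x\equiv k\bmod N)^{1/2}$. A reversal-free chain must nearly stop if some fractional value of the mean height is exponentially improbable, as is expected for a smooth interface.

The result has several limits. The threshold $K_0$ supplied by the proof is very small, and we do not reach the roughening transition. The bound concerns stationary runs, not mixing from the worst initial state. It counts elementary events, whereas the rates are defined by nested integrals whose arithmetic cost we have not bounded. We also leave open whether rates of strictly finite range can have zero residual. A natural numerical test is to keep only the first levels of the construction and absorb the remaining residual by reversals.

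\appendix
\numberwithin{equation}{section}

\section{Global balance and the resolvent}\label{app:balance}
At $(h,i)$, the incoming minus outgoing flux, divided by $\mu(h,i)$, is
\[
 r_i^--r_i+\sum_{j\sim i}\big([a_{ij}]_+-[-a_{ij}]_+\big)=-c_i=0 .
\]
The chain is irreducible, because raising all heights but one is equivalent to lowering that one. The mean escape rate is finite, so the jump chain has a finite invariant measure and is recurrent. The process is therefore nonexplosive, and $\mu$ is stationary.

For bounded $f$, the resolvent $F$ is bounded and solves $(s-Q)F=f$ pointwise. It satisfies $s\|F\|_{L^2(\mu)}\le\|f\|_2$, which gives Eq.~\eqref{eq:res}. Global balance gives
\[
 T_s(f)=s\|F\|_{L^2(\mu)}^2+\frac1{2N}\,\E\Big[\sum_ir_i(\Delta_iF_i)^2+\sum_e(2+|a_e|)(\nabla_eF)^2\Big],
\]
with all sums absolutely convergent. This proves Eq.~\eqref{eq:energy}.

Finally, let $\varsigma$ be the spectral measure of the stationary process $f(h(t))$. Then $T_s(f)=\int s(s^2+\omega^2)^{-1}d\varsigma$. The average over a run of duration $t$ has variance at most $\int\min(1,4/(\omega t)^2)\,d\varsigma\le5T_{1/t}(f)/t$.

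\section{Elimination of the periodic terms}\label{app:convex}
This appendix proves Theorem~\ref{thm:convex}. We take $K$ small in terms of $P$ throughout.

\subsection{Induction over scales}
We show that, after the changes of variables of levels below $k$, the energy has the form
\begin{equation}
 \tfrac12\ip{\phi}{A'\phi}+\sum_{k'<k}\sum_{z\in\Lambda_{k'}}U_{k',z}+\sum_{z\in\Lambda_k}W_{k,z}. \label{eq:induction}
\end{equation}
Here the $U_{k',z}$ are as in the theorem, and $W_{k,z}$ is a term at $z$ of radius $\ell_k$, width $1/\ell_k$, and size $\kappa_k$. For $k=0$ this is Eq.~\eqref{eq:H}, since $|\log\theta(t)|\le Ce^{-\pi^2/(16K)}\le\kappa_0$ for $|\operatorname{Im}t|<1$.

Neutral terms barely affect convexity. Suppose $\max_x|\operatorname{Im}\phi_x|\le1/(2\ell_k)$. For real $\chi,\chi'$, Cauchy's estimate and neutrality give
\begin{equation}
 |D^2U_{k,z}(\chi,\chi')|\le C\kappa_k\ell_k^2\operatorname{osc}\chi\,\operatorname{osc}\chi', \label{eq:cauchy}
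\end{equation}
where the oscillations are taken over the box of radius $\ell_k$ about $z$. Summing along a path bounds $(\operatorname{osc}\chi)^2$ by $C\ell_k$ times the sum of $(\nabla_e\chi)^2$ over that box. The boxes of one level have bounded overlap. Level $k$ thus contributes at most $C\kappa_k\ell_k^3\|\nabla\chi\|\|\nabla\chi'\|$ to the Hessian, and these coefficients sum to less than $K/2$. Consequently Eq.~\eqref{eq:convex} holds for the quadratic part plus any collection of the neutral terms.

Assume Eq.~\eqref{eq:induction} for some $k<n$, and write $\ell=\ell_k$, $\kappa=\kappa_k$. Split
\[
 W_{k,z}=U_{k,z}+V_z,\qquad U_{k,z}(\phi)=\int_0^1W_{k,z}(\phi+t\one)\,dt .
\]
Let $U^{(k)}$ be the quadratic part plus the neutral terms of levels at most $k$. It satisfies Eq.~\eqref{eq:convex} at real points. On the strip of width $1/(2\ell)$ it satisfies $|D^2U^{(k)}(\chi,\chi')|\le3K\|\nabla\chi\|\|\nabla\chi'\|$.

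\subsection{One spin wave}
Fix $z\in\Lambda_k$ and omit it from the notation. Let
\[
 w(x)=\min\big(1,[2-d(x,z)/\ell]_+\big),\qquad
 \Phi_\phi(t)=U^{(k)}(\phi+tw)-U^{(k)}(\phi).
\]
Counting the bonds between successive square shells gives $\|\nabla w\|^2=12$. That this is independent of $\ell$ is special to two dimensions. The function $\Phi_\phi$ depends only on the field within distance $4\ell$ of $z$.

For real $\phi$ we have $6K\le\Phi_\phi''\le36K$. Now let $\phi$ lie in the strip of width $1/(2\ell)$. We may set $\operatorname{Im}\phi=0$ outside the box of radius $4\ell$, and then $\|\nabla\operatorname{Im}\phi\|\le C$. The Hessian bound gives
\begin{equation}
 |\Phi_\phi'(t)-\Phi_{\operatorname{Re}\phi}'(t)|\le CK\qquad(t\in\R). \label{eq:complex}
\end{equation}
Let $t_0$ minimize $\Phi_{\operatorname{Re}\phi}$, and put $\tau=t-t_0$. The integral $\int e^{-\Phi_\phi(t)+\Phi_\phi(t_0)}dt$ differs from its value at $\operatorname{Re}\phi$ by at most
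\[
 \int e^{-3K\tau^2}\big(e^{CK|\tau|}-1\big)\,d\tau\le C,
\]
and that value is at least $cK^{-1/2}$. Hence $\nu_\phi=e^{-\Phi_\phi}/\int e^{-\Phi_\phi}$ is well defined and holomorphic in $\phi$, with $|\nu_\phi(t)|\le C\sqrt K\,e^{-3K\tau^2+CK|\tau|}$. Since $|\Phi_\phi'(t)|\le CK(1+|\tau|)$, it follows that $\int|\nu_\phi'(t)|\,dt\le C\sqrt K$.

Because $w=1$ on the box of $V$, we have $V(\phi+tw)=V(\phi+t\one)$. This function of $t$ has period one and mean zero, so it has a primitive bounded by $2\kappa$. One integration by parts gives the gain that drives the iteration:
\begin{equation}
 \widehat V(\phi):=\int V(\phi+tw)\,\nu_\phi(t)\,dt
 \qquad\text{satisfies}\qquad|\widehat V|\le C\sqrt K\,\kappa . \label{eq:gain}
\end{equation}
The function $\widehat V$ is constant along lines parallel to $w$. Define
\[
 u(\phi)=\int_{-\infty}^0\big[V(\phi+tw)-\widehat V(\phi)\big]e^{-\Phi_\phi(t)}dt .
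\]
Differentiating $ue^{-U^{(k)}}$ along $w$ shows that
\begin{equation}
 u\,\Phi_\phi'(0)-\partial_wu+V=\widehat V . \label{eq:homological}
\end{equation}
The integral over the whole line vanishes, so $u$ is also minus the integral over $t>0$. On at least one of the two half-lines, $\Phi_{\operatorname{Re}\phi}(t)\ge3Kt^2$. There Eq.~\eqref{eq:complex} gives $\operatorname{Re}\Phi_\phi(t)\ge3Kt^2-CK|t|$. Thus $u$ is a term of radius $4\ell$, width $1/(2\ell)$, and size $CK^{-1/2}\kappa$. On the strip of width $1/(4\ell)$, Cauchy's estimate gives
\begin{equation}
 \sum_x|\partial_xu|\le\eta:=CK^{-1/2}\kappa\ell . \label{eq:eta}
\end{equation}

\subsection{The change of variables at one scale}
Divide $\Lambda_k$ into its $256$ classes modulo $16\ell$, and treat them in succession. For a class $\mathcal C$, use the map
\[
 \Theta_{\mathcal C}(\phi)=\phi+\sum_{z\in\mathcal C}u_z(\phi)\,w_z .
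\]
All the functions $u_z$ are those constructed above, and they are not recomputed between classes. Within a class the boxes of radius $4\ell$ are disjoint. In each box the map moves points along lines parallel to $w_z$, with derivative $1+\partial_{w_z}u_z\in[\frac12,\frac32]$. It is therefore a diffeomorphism with determinant $\prod_z(1+\partial_{w_z}u_z)$. Its inverse acts in the same boxes, and both maps satisfy Eq.~\eqref{eq:maps} with range $6\ell$.

Substituting this map changes an energy $H$ into $H\circ\Theta_{\mathcal C}-\log\det D\Theta_{\mathcal C}$. Disjointness of the boxes gives
\[
 U^{(k)}\circ\Theta_{\mathcal C}=U^{(k)}+\sum_{z\in\mathcal C}\Phi^z_\phi(u_z).
\]
Suppose the current energy is $U^{(k)}$, plus the untreated $V_z$, plus remainder terms. The substitution then has three effects.
\begin{enumerate}
\item Each untreated $V_z$, including those with $z\in\mathcal C$, produces a remainder $V_z\circ\Theta_{\mathcal C}-V_z$. It has radius $7\ell$ and, by Cauchy's estimate, size $C\eta^2$.
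\item For $z\in\mathcal C$, the term $V_z$ combines with the new contributions. By Eq.~\eqref{eq:homological} and Taylor's formula,
\[
 \Phi^z_\phi(u_z)-\log(1+\partial_{w_z}u_z)+V_z=\widehat V_z+O(\eta^2).
\]
This is a remainder of radius $4\ell$. The error is uniform in $\phi$ because the Hessian of $U^{(k)}$ is bounded.
\item Earlier remainders are composed with $\Theta_{\mathcal C}$. Their size is unchanged, their radius grows by at most $6\ell$, and their width falls by at most $CK^{-1/2}\kappa$.
\end{enumerate}
New remainders have width $1/(4\ell)$. After all the classes, no $V_z$ is left. Each point of $\Lambda_k$ carries at most $257$ remainders, of radius at most $2^{11}\ell$, width at least $1/(8\ell)$, and size $C(\sqrt K\,\kappa+\eta^2)$.

Assign each remainder to a nearest point $z'$ of $\Lambda_{k+1}$, and call the sum at that point $W_{k+1,z'}$. Since $2^{12}\le\ell_{k+1}/\ell<2^{24}$, this term has radius $\ell_{k+1}$, width $1/\ell_{k+1}$, and a bounded number of summands. Its size is at most
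\[
 C\big(\sqrt K+K^{-1}e^{-1/(2K)}\big)\kappa_k\le2^{-24P}\kappa_k\le\kappa_{k+1}.
\]
The smallness required of $K$ does not depend on $k$ or $L$. This completes the induction.

\subsection{The last scale}
At level $n$ a single term $W$ remains. Put
\[
 U_{n,0}(\phi)=-\log\int_0^1e^{-W(\phi+t\one)}dt,\qquad
 \sigma(\phi)=\int_0^1\big(t-\tfrac12\big)e^{U_{n,0}(\phi)-W(\phi+t\one)}dt .
\]
These terms have width $1/L$ and sizes $2\kappa_n$ and $C\kappa_n$, and the first is neutral. Integration by parts gives $1+\partial_{\one}\sigma=e^{U_{n,0}-W}$. Thus $\psi=\phi+\sigma(\phi)\one$ is a diffeomorphism with determinant $e^{U_{n,0}-W}$. It leaves every neutral function unchanged, so $\psi$ has the energy \eqref{eq:U}. Cauchy's estimate gives Eq.~\eqref{eq:maps} for this map and its inverse. Theorem~\ref{thm:convex} follows.

\section{Locality of the rates}\label{app:local}
The contribution of $U_{k,z}$ to $J$ in Eq.~\eqref{eq:J} is supported on $O(\ell_k^2)$ bonds. On each bond it is bounded by $C\kappa_k\ell_k$. By Eq.~\eqref{eq:cauchy}, its derivative in a direction $\chi$ is bounded by $C\kappa_k\ell_k^2\operatorname{osc}\chi$. Level $k$ therefore contributes at most $C\kappa_k\ell_k^{7/2}\|\nabla\chi\|$ to $\|DJ\,\chi\|$. Summing over $k$ proves the Lipschitz bound used in Eq.~\eqref{eq:conc}. The same estimate shows that $J$, and each of its partial sums, is $C$-Lipschitz in the maximum norm.

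Fix $1\le k\le n$. Let $\psi^{(k)}$ be the field obtained from $\phi$ by the maps of levels below $k$. Its value at $x$ depends only on $\phi$ within distance $\ell_k$ of $x$. Put $M^{(k)}=\partial m/\partial\psi^{(k)}$. Define $J^{(k)}$ by dropping the levels $k'\ge k$ from $J^0$, evaluating at $\psi^{(k)}$, and subtracting the same constant $\E J^0$. Equation~\eqref{eq:maps} and the bounds just given imply
\[
 \max_x|\psi_x-\psi^{(k)}_x|+\max_e|J_e-J^{(k)}_e|+\|M-M^{(k)}\|_{\rm w}\le C\ell_k^{5-P}=C\ell_k^{-q}.
\]
Using $M^{(k)}$ and $J^{(k)}$ thus changes $v_i\rho_i$ and $\alpha_e$ by at most $C\ell_k^{-q}$ in $L^2$. The truncated variables depend only on $h$ and $\phi$ within distance $C\ell_k$. By Eq.~\eqref{eq:smooth}, conditioning on $h$ amounts to integrating over the independent noise $\zeta$. The truncated rates are therefore shift-invariant functions of the heights in the same box. Successive scales have bounded ratio, so this proves Theorem~\ref{thm:main}(b) for all $R$.

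\section{The structure factor and reversible samplers}\label{app:S}
Let $Y\in\R^4$ have components $N^{-1}\ip{g}{h}$, where $g$ runs over $\cos(2\pi x_\nu/L)$ and $\sin(2\pi x_\nu/L)$ for $\nu=1,2$. Then $S_1=N|Y|^2/2$. In the next two paragraphs the constants do not depend on $K$.

By Poisson summation, a Gaussian sum over a shifted lattice is largest at zero shift. Completing the square therefore gives $\E e^{\ip{g}{h}}\le e^{\ip{g}{Gg}/(4K)}$ for every mean-zero $g$. Hence $\E|Y|^8\le CK^{-4}$.

Define $Y'$ like $Y$, with $(1-A/\lambda)\psi$ in place of $h$. By Eq.~\eqref{eq:jac}, this field is within two of $\E[h|\phi]$ at every site. The heights are conditionally independent, so $\mathbb P(|Y-Y'|>5)\to0$ as $L\to\infty$. Given the other Fourier modes of $\psi$, Eq.~\eqref{eq:convex} bounds the Hessian of the negative log density of $Y'$ by $CK$. That density is therefore at most $CK^2$. Choose $C_2$ with $\mathbb P(|Y|>C_2K^{-1/2})\le1/4$. A spherical shell of half-width six and radius at most $C_2K^{-1/2}+1$ has volume at most $CK^{-3/2}$. Uniformly in $t\ge0$,
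\[
 \mathbb P\big(\big||Y|-t\big|\le1\big)\le\tfrac14+C\sqrt K+o(1)\le\tfrac12
\]
for small $K$ and large $L$. Taking $t^2=\E|Y|^2$ gives $\Var|Y|^2\ge1/2$.

At fixed $K$ we thus have $\Var S_1\ge N^2/8$ and $\|S_1\|_4\le CN$. Equation~\eqref{eq:main} gives $\tint(S_1)\le C(\log L)^2$.

A unit change of one height changes $S_1$ by at most $C(\sqrt{S_1/N}+1/N)$. For a reversible unit-step kernel, the Dirichlet form of $S_1$ is therefore at most $C$ per event. Jensen's inequality for the spectral measure bounds the autocorrelation time below by the variance divided by the Dirichlet form. This is at least $cN^2$ events, or $cL^2$ sweeps, which completes the proof of Theorem~\ref{thm:main}.

\end{document}
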